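\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\FS}{\mathcal F}
\newcommand{\BS}{\mathcal B}
\newcommand{\AS}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\im}{\mathrm i}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{The Value of Feedback in Load Balancing\\with Network Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed Gradient Descent Load Balancing (DGD-LB) steers a network with latencies toward its optimal static routing. Once it gets there, is its feedback of any use against random fluctuations? We study this question on a fixed network with Poisson arrivals and Markovian service, with demand and capacity scaled by $n\to\infty$. We assume smooth concave processing rates and a nondegenerate static optimum, start at that optimum, and average over a horizon of length $n^3$.

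A router frozen at the optimal probabilities holds $n\OPT+\kappa_0+o(1)$ requests. With linearly stable step-sizes $\eta$, DGD-LB holds $n\OPT+\kappa(\eta)+o(1)$. We prove that $\kappa(\eta)\ge\kappa_0$ when the arcs in use have equal latencies. In general $\kappa(\eta)\ge\kappa_0/(1+\gamma/4)$, where the loop gain $\gamma$ is proportional to step-size times latency. We also determine, for arbitrary topologies and latencies, the best constant $\kappa^*$ attainable by policies that know the parameters and exchange information along the arcs at the speed of requests. When all arcs are in use, $\kappa^*$ is given by scalar Riccati equations. For one frontend with $m$ identical equidistant backends, $\kappa^*/\kappa_0$ tends to $1/m$ as the latency vanishes, and no stable tuning of DGD-LB captures any of this gain.
\end{abstract}

\section{Introduction}

Global serving systems route requests to distant data centers whose throughput depends on their workload. \citet{bmw} model such a system as a fluid network with latencies and propose DGD-LB, in which every frontend runs projected gradient descent on its routing probabilities. They prove local convergence to the optimal static routing, which no policy can beat in the fluid model.

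In that model, feedback has nothing left to do after convergence. A \emph{frozen router}, which keeps the optimal probabilities and never looks at a backend, has the same cost. With discrete requests, workloads keep fluctuating and DGD-LB keeps moving traffic away from backends that look busy. We ask whether this lowers latency, and how much any policy could lower it when both reports and requests take time to travel.

\subsection{Main Contributions}

We multiply demand and capacity by $n$ and make arrivals and completions random. The number of requests in the system is then $n\OPT$ plus an \emph{excess}, and policies that are tied in the fluid model are ranked by their excess. All our results concern the limit of the excess as $n\to\infty$. They assume smooth concave processing rates, a nondegenerate optimum that uses every backend, a start at that optimum, and a horizon of length $n^3$. Let $\kappa_0$ be the limit for the frozen router.

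\begin{itemize}
\item \emph{Limits of Gradient Descent}: If the arcs in use have equal latencies, every linearly stable tuning of DGD-LB has excess at least $\kappa_0$, and strictly more if some frontend splits its traffic. For arbitrary latencies, a stable tuning with loop gain at most one saves at most $20\%$ of $\kappa_0$ (Theorem~\ref{thm:dgd}).

\item \emph{The Optimal Excess}: We find the exact optimal excess $\kappa^*$ for every topology and all latencies (Theorem~\ref{thm:opt}). The lower bound allows nonlinear, randomized, history-dependent policies with unlimited messages along the arcs. The matching policy uses such messages and knows the parameters.

\item \emph{Explicit Formulas}: When every arc is in use, $\kappa^*$ is obtained from one scalar Riccati equation per node (Proposition~\ref{prop:tree}). For one frontend and $m$ identical backends with latency $\tau$ and marginal processing rate $\mu$,
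\begin{equation}\label{eq:star}
\frac{\kappa^*}{\kappa_0}=\frac1m+\frac12\Big(1-\frac1m\Big)\big(1-e^{-4\mu\tau}\big).
\end{equation}

\item \emph{Very Large Step-Sizes}: The two restrictions in the first item cannot both be dropped. On a family of two-backend networks with very unequal latencies, step-sizes of the order of the inverse \emph{square} of the larger latency are stable, and their excess approaches $\kappa^*$ (Proposition~\ref{prop:window}).
\end{itemize}

The first result has a simple explanation. DGD-LB integrates its gradients, so it is still diverting traffic when a burst has already cleared. Without latencies, this overshoot costs exactly what the early diversion saved. We bound how far latencies can tilt that balance. For the second result, we price the flow balance at each backend with a random process. The prices are chosen so that, given what it can know, each frontend is indifferent among the arcs it uses. This gives a lower bound without linearizing the policy.

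\subsection{Other Related Work}

The closest papers are \citet{bmw} and its successor \citet{dlb}, which proves a global performance guarantee under latencies and reports on a deployment. The theory in both concerns fluid models. \citet{zhang} show that a stochastic model without latencies converges to its fluid limit, and leave finite systems open. These analyses concern the term $n\OPT$. To our knowledge, the next term had not been determined in the presence of latencies, either for DGD-LB or for the best policy.

\citet{mitz} showed that greedy use of old information can be worse than random routing, and \citet{lip} poses load balancing with delayed information as an open direction. \citet{atar} and \citet{he} study parallel queues in heavy traffic with information delays and traveling delays, respectively. The latter obtain the best order of load imbalance up to a sublogarithmic factor. Our regime is different, and it permits an exact constant with many differently informed frontends.

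Several ideas come from elsewhere. The zero-latency case of our energy identity is essentially the $\mathcal H_2$ formula for saddle-point dynamics of \citet[Theorem 3.1]{sp}. Linear-quadratic teams are known to be tractable when information travels at least as fast as influence \citep{ho,rcl}, and \citet{ll} solve such problems by treating noise sources separately. Our contribution there is to prove that such a problem gives the exact optimum of the discrete nonlinear system, and to reduce it to one dimension on trees. Random multipliers go back to \citet{bismut}, and corrections of relative order $1/n$ to mean-field limits were developed by \citet{gast}.

\section{Model}

Let $\mathcal G=(\FS,\BS,\AS)$ be a connected bipartite network of frontends, backends and arcs. Frontend $i$ has arrival rate $\lambda_i>0$, arc $(i,j)$ has latency $\tau_{ij}>0$, and backend $j$ has processing rate function $\ell_j$. We write $d(v,w)$ for the shortest-path distance between two nodes when arcs have length $\tau_{ij}$ in both directions.

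\begin{assumption}\label{a:rate}
Each $\ell_j:\R_+\to\R_+$ is strictly increasing, concave and three times continuously differentiable, with $\ell_j(0)=0$.
\end{assumption}

\subsection{Optimal Static Routing}

Let $\Delta_i$ be the probability simplex on the neighbors of $i$. The static problem is
\[
\OPT=\min\Big\{\sum_jN_j+\sum_{(i,j)\in\AS}\lambda_ix_{ij}\tau_{ij}\;:\;\sum_i\lambda_ix_{ij}=\ell_j(N_j)\ \ \forall j,\quad x_i\in\Delta_i\ \ \forall i\Big\}.
\]
At an optimal solution $(N^*,x^*)$, put
\[
y_j=\ell_j(N_j^*),\qquad \mu_j=\ell_j'(N_j^*),\qquad \sigma_j=-\ell_j''(N_j^*)/\mu_j^2 .
\]
An arc is \emph{active} if $x^*_{ij}>0$, and $\BS_i^*$ and $\FS_j^*$ denote neighbors along active arcs. By the first-order conditions \citep[Lemma 2]{bmw}, there are constants $c_i$ such that
\begin{equation}\label{eq:foc}
r_{ij}:=\tau_{ij}+1/\mu_j-c_i\ge0,\quad\text{with equality on active arcs.}
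\end{equation}
Substituting into the objective gives
\begin{equation}\label{eq:optdual}
\OPT=\sum_j(N_j^*-y_j/\mu_j)+\sum_i\lambda_ic_i .
\end{equation}

\begin{assumption}\label{a:nondeg}
The static problem has a unique optimal solution, $r_{ij}>0$ on inactive arcs, and $N_j^*>0$ and $\sigma_j>0$ for every backend.
\end{assumption}

Both assumptions are in force throughout.

\subsection{The Stochastic System}

At scale $n$, requests reach frontend $i$ according to a Poisson process $A_i$ of rate $n\lambda_i$. Each is sent at once along some arc $(i,j)$ and joins backend $j$ after time $\tau_{ij}$. Backend $j$ holds $Q_j(t)=nN_j(t)$ requests and completes them at rate $n\ell_j(N_j(t))$. Formally, it has a unit-rate Poisson random measure $\Pi_j$ on $\R_+^2$, and a point $(t,u)$ causes a completion if $u\le n\ell_j(N_j(t-))$. The \emph{inputs} $A_i$ and $\Pi_j$ are independent. Let $A_{ij}(t)$ and $S_j(t)$ count dispatches and completions in $(0,t]$, and let $Q_{ij}(t)$ count requests in transit.

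The system starts at the optimum. That is, $Q_j(0)=\lfloor nN_j^*\rfloor$, and before time $0$ requests were sent along each arc at evenly spaced times at rate $n\lambda_ix^*_{ij}$. Workloads reported for negative times equal $N^*$.

\paragraph{Routing policies} A policy is \emph{admissible} if a decision of frontend $i$ at time $t$ depends only on an independent random seed and on the input of each node $v$ up to time $t-d(v,i)$. By the triangle inequality, this covers every policy that observes backends with delays $\tau_{ij}$ and relays arbitrary messages along the arcs. The cost of a policy is
\[
\ALG_n=\frac1T\,\E\int_0^T\Big(\sum_jQ_j(t)+\sum_{(i,j)\in\AS}Q_{ij}(t)\Big)dt,\qquad T=n^3,
\]
and its \emph{excess} is $\ALG_n-n\OPT$. The horizon is long enough for initial and terminal effects to vanish. It is also short enough for a locally stable policy to stay near the optimum. Any fixed exponent larger than $2$ would do.

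We call an event \emph{negligible} if its probability is $O(n^{-k})$ for every $k$. Each moment of the number of requests seen by time $T$ is polynomial in $n$. Hence, by Cauchy--Schwarz, negligible events contribute $o(1)$ to the expectations below.

\subsection{From Fluctuations to Impulse Responses}

After accounting for the throughput it yields, a workload $N$ at backend $j$ costs
\[
\Phi_j(N)=N-N_j^*-\frac{\ell_j(N)-y_j}{\mu_j}=\frac{\sigma_j\mu_j}{2}(N-N_j^*)^2+O(|N-N_j^*|^3).
\]
We therefore measure a path $h$ of workload deviations by
\[
J(h)=\frac12\sum_j\sigma_j\mu_j\int_0^\infty h_j(t)^2\,dt .
\]

Consider a policy that maintains routing fractions $x(t)$, continuous in $t$. Let $\xi=N-N^*$ and $f_{ij}=\lambda_i(x_{ij}-x_{ij}^*)$. Let $\zeta$ be the first time at which $\|(\xi,f)\|_\infty\ge\delta:=n^{-0.45}$. A \emph{noise of rate $\rho$} is $\pm1/n$ times a compensated counting process whose intensity up to time $\zeta$ is $n(\rho+O(\delta))$. A \emph{kernel} is a deterministic right-continuous function on $\R_+$, independent of $n$, whose supremum and total variation on $[t,t+1]$ decay exponentially in $t$.

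The next lemma says that if the system responds almost linearly to noise, each random event is charged the cost of its impulse response. The lemmas and propositions are proved in the appendix.

\begin{lem}\label{lem:noise}
Suppose the policy uses no inactive arc up to time $\zeta$. Let $M_a$ be finitely many noises of rates $\rho_a$ with no common jumps, and let $(h^a,f^a)$ be kernels. Suppose that, outside a negligible event and uniformly in $t\le\min(\zeta,T)$,
\begin{equation}\label{eq:rep}
(\xi,f)(t)=\sum_a\int_0^t(h^a,f^a)(t-s)\,dM_a(s)+O(n^{-0.9}).
\end{equation}
Then the excess converges to $\sum_a\rho_aJ(h^a)$.
\end{lem}

\section{The Excess of Distributed Gradient Descent}

Under DGD-LB, frontend $i$ sends each request to backend $j$ with probability $x_{ij}(t)$. Starting from $x^*$, it updates
\[
\dot x_i(t)=\operatorname{Proj}_{T_{\Delta_i}(x_i(t))}\big(-\eta_ig_i(t)\big),\qquad g_{ij}(t)=\frac1{\ell_j'(N_j(t-\tau_{ij}))}+\tau_{ij},
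\]
where the projection is onto the tangent cone of the simplex. The frozen router is the case $\eta=0$.

Let $E_i$ be the orthogonal projection of $\R^{\BS}$ onto the vectors that are supported on $\BS_i^*$ and sum to zero. The linearized fluid dynamics, with $f_i$ in the range of $E_i$, are
\begin{equation}\label{eq:lin}
\dot h_j(t)=\sum_{i\in\FS_j^*}f_{ij}(t-\tau_{ij})-\mu_jh_j(t),\qquad
\dot f_i(t)=-\lambda_i\eta_iE_i\big(\sigma_jh_j(t-\tau_{ij})\big)_{j\in\BS_i^*}.
\end{equation}

\begin{defn}
Positive step-sizes $\eta$ are \emph{stable} if \eqref{eq:lin} is exponentially stable. Equivalently, \eqref{eq:lin} has no nonzero solution proportional to $e^{st}$ with $\Re s\ge0$. With $\bar\tau_i=\max_{j\in\BS_i^*}\tau_{ij}$, the \emph{loop gain} of $\eta$ is
\[
\gamma=\max_j\ \frac{\sigma_j}{\mu_j}\sum_{i\in\FS_j^*}2\bar\tau_i\lambda_i\eta_i .
\]
\end{defn}

\begin{thm}\label{thm:dgd}
Under Assumptions~\ref{a:rate} and~\ref{a:nondeg}, the excess of the frozen router converges to $\kappa_0=\frac12\sum_j\sigma_jy_j$. For stable $\eta$, the excess of DGD-LB converges to a limit $\kappa(\eta)$ with the following properties.
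\begin{enumerate}
\item We have $\kappa(\eta)\ge\kappa_0/(1+\gamma/4)$. If $\gamma<1$, then also $\kappa(\eta)\le\kappa_0/(1-\gamma)$.
\item If all active arcs have the same latency, then $\kappa(\eta)\ge\kappa_0$. The inequality is strict if some frontend has at least two active arcs.
\end{enumerate}
\end{thm}

A small loop gain does not mean a slow algorithm. When latencies are short, $\gamma$ can be small although the routing probabilities move much faster than the backends relax. Part~1 says that the excess is then still close to $\kappa_0$.

The stability condition of \citet[Theorem 1]{bmw} implies that $\gamma$ is less than the ratio of the largest to the smallest $\sigma_j/\mu_j$ (Appendix~\ref{app:compare}). This ratio is one, for instance, for their square-root processing rates with a common slope parameter. In that case every tuning they certify has $\kappa(\eta)>0.8\,\kappa_0$.

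\section{The Optimal Excess}

For each node $v$, consider one additional request that appears at $v$ at time $0$. If $v$ is a backend, let $b_j^v=\mathbf 1\{j=v\}$ and $t_j^v=0$. If $v$ is a frontend, let $b_j^v=x^*_{vj}$ and $t_j^v=\tau_{vj}$ for $j\in\BS_v^*$, and let both be zero otherwise.

A \emph{correction for $v$} is a family $f$ of smooth, compactly supported functions on $\R$, indexed by the active arcs, such that
\[
\sum_{j\in\BS_i^*}f_{ij}(t)=0\ \text{ for all }t,\qquad f_{ij}(t)=0\ \text{ for }t\le d(v,i).
\]
Thus a frontend may shift flow once the news can have reached it. The resulting \emph{response} is
\begin{equation}\label{eq:response}
h_j(t)=b_j^ve^{-\mu_j(t-t_j^v)}\mathbf 1\{t\ge t_j^v\}+\sum_{i\in\FS_j^*}\int_0^te^{-\mu_j(t-s)}f_{ij}(s-\tau_{ij})\,ds .
\end{equation}
Let $V_v$ be the infimum of $J(h)$ over corrections for $v$. Put $\rho_i=\lambda_i$ for frontends and $\rho_j=y_j$ for backends, and define
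\[
\kappa^*=\sum_{v\in\FS\cup\BS}\rho_vV_v .
\]

\begin{thm}\label{thm:opt}
Under Assumptions~\ref{a:rate} and~\ref{a:nondeg}, the infimum of $\ALG_n$ over admissible policies is $n\OPT+\kappa^*+o(1)$. This value is attained, up to $o(1)$, by policies that know the parameters and relay only observed arrivals, completions and workloads.
\end{thm}

A latency in this model is both a delay and a cost, so \eqref{eq:foc} ties the delays to the marginal costs. We can use this to reset the clocks of the nodes so that requests travel instantly and reports take twice as long. When all arcs are active, the problem defining $V_v$ then becomes one-dimensional.

\begin{prop}\label{prop:tree}
Suppose every arc is active. Then $\mathcal G$ is a tree. Fix a node $v$. Let $\theta_j$ be twice the total latency of the arcs that the path from $v$ to backend $j$ crosses from a backend to a frontend, and put
\[
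W_a(\theta)=\sum_{j:\,\theta_j\le\theta}\frac{\mu_j^{a-1}}{\sigma_j},\qquad a=0,1,2 .
\]
Then $V_v=1/(2P(0))$, where $P$ is the continuous solution on $\R_+$ of
\[
P'=\frac{(P-W_1)^2}{W_0}-W_2,\qquad P=W_1+\sqrt{W_0W_2}\ \text{ for }\theta\ge\max_j\theta_j .
\]
If in addition all latencies are equal, the $\mu_j$ have a common value $\mu$, and
\[
V_v=\frac\mu2\int_0^\infty\frac{e^{-2\mu\theta}}{W_1(\theta)}\,d\theta .
\]
\end{prop}

For one frontend and $m$ identical backends at latency $\tau$, the frontend has $V_v=\sigma/(4m)$. Each backend has $V_v=\frac\sigma4(1-e^{-4\mu\tau}+e^{-4\mu\tau}/m)$. Since $\kappa_0=m\sigma y/2$, we obtain \eqref{eq:star}. Short latencies allow the backends to be pooled, which divides the excess by $m$. For long latencies the ratio tends to $(1+1/m)/2$. This is the value of the zero correction, that is, of round robin. By Theorem~\ref{thm:dgd}, for $m\ge2$ every stable tuning of DGD-LB has a ratio above one on this network.

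Unequal latencies allow a different behavior, because a delayed term can damp an oscillator \citep{hsu}.

\begin{prop}\label{prop:window}
Fix $0<\sigma_1<1$ and $0<\sigma_2<\frac35\sigma_1$. For small $\epsilon>0$ there are networks with one frontend and two backends, with curvatures $\sigma_1,\sigma_2$ and latencies $\epsilon^2,\epsilon/2$, and stable step-sizes $\eta$ of order $\epsilon^{-2}$, such that
\[
\kappa_0=\frac{\sigma_1+\sigma_2}2,\qquad \lim_{\epsilon\to0}\kappa(\eta)=\lim_{\epsilon\to0}\kappa^*=\frac{\sigma_1\sigma_2}{\sigma_1+\sigma_2}.
\]
\end{prop}

Taking $\sigma_2$ small shows that no positive constant bounds $\kappa(\eta)/\kappa_0$ from below over all networks and all stable step-sizes.

\section{Proofs of Main Results}

We use two standard facts. First, let $M$ be a martingale started at zero, with jumps at most $b$ and predictable variation at most $v$. By \citet[Lemma 2.1]{vdg},
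\begin{equation}\label{eq:bern}
\mathbb P(\sup|M|\ge u)\le2\exp\big(-u^2/(2v+2bu)\big).
\end{equation}
Second, let $H$ be a kernel, and let $w$ be a path of locally finite variation that oscillates by at most $u$ on every unit interval in $[0,t]$. Integrating by parts on each such interval gives
\begin{equation}\label{eq:filter}
\Big|\int_0^tH(t-s)\,dw(s)\Big|\le C_Hu .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dgd}}

\paragraph{Existence of the limit} Define the noises
\begin{equation}\label{eq:noises}
M_{ij}(t)=\frac{A_{ij}(t)}n-\int_0^t\lambda_ix_{ij}\,ds,\qquad M_j(t)=\int_0^t\ell_j(N_j)\,ds-\frac{S_j(t)}n,
\end{equation}
and set them to zero for $t<0$. They have rates $\lambda_ix^*_{ij}$ and $y_j$ and no common jumps.

For large $n$ and up to time $\zeta$, active arcs have positive flow and smaller gradients than the inactive arcs of the same frontend. Hence inactive arcs stay at zero and $\dot x_i=-\eta_iE_ig_i$ \citep[Lemma 5]{bmw}. By Taylor expansion and \eqref{eq:foc}, $(\xi,f)$ solves \eqref{eq:lin} with the following additional terms:
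\begin{itemize}
\item a drift of size $O(\delta^2)=O(n^{-0.9})$, whose $f_i$-component lies in the range of $E_i$;
\item rounding errors from the initial condition, whose cumulative value is $O(1/n)$;
\item the term $dM_j(t)+\sum_idM_{ij}(t-\tau_{ij})$ in the equation of backend $j$.
\end{itemize}
Let $(h^k,f^k)$ solve \eqref{eq:lin} with zero history and a unit jump of $h_k$ at time $0$. By stability it is a kernel. Variation of constants and \eqref{eq:filter} give \eqref{eq:rep}, where $M_k$ has kernel $(h^k,f^k)$ and $M_{ik}$ has the same kernel delayed by $\tau_{ik}$. The rates of these noises sum to $2y_k$, so Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:kappa}
\kappa(\eta)=\sum_k2y_kJ(h^k).
\end{equation}
For the frozen router $f\equiv0$, and the same argument applies with $h^k(t)=e^{-\mu_kt}e_k$. Then $J(h^k)=\sigma_k/4$, which gives $\kappa_0$.

\paragraph{Part 1} Fix $k$, let $z_j=\sigma_jh_j^k$, and denote Laplace transforms by hats. Let $D_i(s)$ be diagonal, with entries $e^{-s\tau_{ij}}$ on $\BS_i^*$ and zero elsewhere. Eliminating $\hat f$ from \eqref{eq:lin} gives $\Gamma(s)\hat z(s)=e_k$, where
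\[
\Gamma(s)=\diag\Big(\frac{s+\mu_j}{\sigma_j}\Big)+\frac1s\sum_i\lambda_i\eta_iD_i(s)E_iD_i(s).
\]
Take $s=\im\omega$ with $\omega\ne0$ and multiply by $\hat z^\dagger$. Because $\Gamma$ is symmetric, its Hermitian part is its entrywise real part. Therefore
\begin{equation}\label{eq:energy}
\Re\hat z_k=\sum_j\frac{\mu_j}{\sigma_j}|\hat z_j|^2+\sum_i\lambda_i\eta_i\,\hat z^\dagger G_i(\omega)\hat z,
\end{equation}
where $G_i(\omega)$ is supported on $\BS_i^*\times\BS_i^*$ and has entries $-(E_i)_{jj'}\sin\big(\omega(\tau_{ij}+\tau_{ij'})\big)/\omega$. The step-sizes enter \eqref{eq:energy} only through the last term, which would vanish without latencies. The next lemma bounds it at all frequencies.

\begin{lem}\label{lem:sine}
For every $\omega\neq0$, the eigenvalues of $G_i(\omega)$ lie in $[-2\bar\tau_i,\ \bar\tau_i/2]$.
\end{lem}

Write $U(\omega)$ for the first sum in \eqref{eq:energy}. By Lemma~\ref{lem:sine} and the definition of $\gamma$,
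\[
(1-\gamma)U(\omega)\le\Re\hat z_k(\im\omega)\le(1+\gamma/4)U(\omega).
\]
Plancherel's theorem gives $\int U=4\pi J(h^k)$, so $\Re\hat z_k$ is integrable. The function $2\Re\hat z_k$ is the Fourier transform of the continuous integrable function $z_k(|t|)$. Inverting at $t=0$ gives $\int\Re\hat z_k=\pi\sigma_k$. Hence
\[
(1-\gamma)J(h^k)\le\sigma_k/4\le(1+\gamma/4)J(h^k),
\]
and Part~1 follows from \eqref{eq:kappa}.

\paragraph{Part 2} Let $\tau$ be the common latency, and restrict attention to the component of the active graph containing $k$. By \eqref{eq:foc}, the $\mu_j$ have a common value $\mu$ on it. Let
\[
K=\diag(\sigma)^{1/2}\Big(\sum_i\lambda_i\eta_iE_i\Big)\diag(\sigma)^{1/2},\qquad u=\diag(\sigma)^{-1/2}z .
\]
Then $J(h^k)=\frac\mu2\int\|u\|_2^2$ and $\big((s+\mu)I+s^{-1}e^{-2\tau s}K\big)\hat u=\sqrt{\sigma_k}\,e_k$. Let $v_a$ be orthonormal eigenvectors of $K$, with eigenvalues $\nu_a\ge0$. Then
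\[
J(h^k)=\frac{\sigma_k}4\sum_a(e_k^\top v_a)^2\,\mathcal I(\nu_a),\qquad
\mathcal I(\nu)=\frac{\mu}{\pi}\int_{\R}\frac{\omega^2\,d\omega}{|-\omega^2+\im\mu\omega+\nu e^{-2\im\tau\omega}|^2}.
\]
We have $\mathcal I(0)=1$. If $\nu_a>0$, a root of $s^2+\mu s+\nu_ae^{-2\tau s}$ with $\Re s\ge0$ would be nonzero and would make $\Gamma(s)$ singular. This contradicts stability, so the following lemma applies.

\begin{lem}\label{lem:scalar}
Let $\mu,\nu,\tau>0$. If $s^2+\mu s+\nu e^{-2\tau s}$ has no root with $\Re s\ge0$, then $\mathcal I(\nu)>1$.
\end{lem}

Thus $J(h^k)\ge\sigma_k/4$, with strict inequality if $Ke_k\neq0$. The latter holds when $k\in\BS_i^*$ for a frontend with at least two active arcs. Part~2 follows from \eqref{eq:kappa}. \qed

\subsection{Proof of Theorem~\ref{thm:opt}: Lower Bound}

We first dualize the problem defining $V_v$. Let $H^1$ be the space of absolutely continuous functions on $\R_+$ that are square integrable together with their derivatives. Such functions are bounded.

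\begin{lem}\label{lem:dual}
For every node $v$, the value $V_v$ is the maximum of
\[
\mathcal D_v(\psi)=\sum_jb_j^v\psi_j(t_j^v)-\sum_j\frac1{2\sigma_j\mu_j}\int_0^\infty(\mu_j\psi_j-\dot\psi_j)^2\,dt
\]
over all $\psi\in(H^1)^{\BS}$ such that
\begin{equation}\label{eq:indiff}
\psi_j(t+\tau_{ij})=\psi_{j'}(t+\tau_{ij'})\qquad\text{for all }i\in\FS,\ \ j,j'\in\BS_i^*,\ \ t\ge d(v,i).
\end{equation}
The supremum is unchanged if the derivatives $\dot\psi_j$ are required to be bounded.
\end{lem}

Fix $\epsilon>0$. For each $v$, choose $\psi^v$ satisfying \eqref{eq:indiff}, with bounded derivatives and $\mathcal D_v(\psi^v)\ge V_v-\epsilon$. Fix an admissible policy. We may assume that its excess is at most $\kappa^*$. All estimates below are uniform over such policies and over $t$.

\paragraph{Random prices} Define martingales that do not depend on the policy by
\[
\tilde M_i(t)=\frac{A_i(t)}n-\lambda_it,\qquad \tilde M_j(t)=y_jt-\frac{\Pi_j([0,t]\times[0,ny_j])}n .
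\]
The price of backend $j$ is the right-continuous process $q_j=1/\mu_j+\beta_j$, where
\[
\beta_j(t)=\sum_v\int_0^t\psi_j^v(t-s)\,d\tilde M_v(s),\qquad
\alpha_j(t)=\sum_v\int_0^t\dot\psi_j^v(t-s)\,d\tilde M_v(s).
\]
It satisfies $dq_j=\alpha_j\,dt+\sum_v\psi_j^v(0)\,d\tilde M_v$. The variables $\alpha_j(t)$ and $\beta_j(t)$ are centered Poisson integrals of bounded, square-integrable functions. Their cumulants of order $k\ge2$ are $O(n^{1-k})$, so their $k$-th absolute moments are $O(n^{-k/2})$. In particular, exceeding any fixed positive level in absolute value is a negligible event. Moreover,
\begin{equation}\label{eq:var}
n\,\E(\alpha_j-\mu_j\beta_j)^2\le\sum_v\rho_v\int_0^\infty(\mu_j\psi_j^v-\dot\psi_j^v)^2\,dt .
\end{equation}

\paragraph{Pricing the flow balance} For $s\in[T-\sqrt T,T]$, the workload $Q_j(T)$ is at most $Q_j(s)$ plus the number of arrivals to all frontends in $[T-\sqrt T-\max\tau_{ij},\,T]$. Average over $s$ and use $\E\int_0^TQ_j=O(nT)$. This gives $\E Q_j(T)=O(n\sqrt T)=o(T)$, and hence $\E|q_j(T)Q_j(T)|=o(T)$.

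Now take expectations in the product rule $d(q_jQ_j)=q_j(t)\,dQ_j+Q_j(t-)\,dq_j$. At a completion caused by a point $(t,u)$ of $\Pi_j$, we have $q_j(t)=q_j(t-)-\psi_j^j(0)\mathbf 1\{u\le ny_j\}/n$. Therefore
\begin{align*}
o(T)={}&\sum_i\E\int_0^Tq_j(t+\tau_{ij})\,dA_{ij}(t)\\
&+\E\int_0^T\Big(n\alpha_jN_j-nq_j\ell_j(N_j)+\psi_j^j(0)\min\{\ell_j(N_j),y_j\}\Big)dt .
\end{align*}
Here we counted requests at dispatch instead of delivery. This affects only requests in transit at times $0$ and $T$, and changes the expectation by $O(n)$. In the same way, $\E\int_0^TQ_{ij}=\tau_{ij}\E A_{ij}(T)+O(n)$. Adding the displayed identities to the cost gives
\begin{equation}\label{eq:lagr}
T\ALG_n=\sum_j\int_0^T\E B_j(t)\,dt+\sum_iF_i+o(T),
\end{equation}
where
\begin{align*}
B_j&=n\big[(1+\alpha_j)N_j-q_j\ell_j(N_j)\big]+\psi_j^j(0)\min\{\ell_j(N_j),y_j\},\\
F_i&=\E\sum_j\int_0^T\big(\tau_{ij}+q_j(t+\tau_{ij})\big)\,dA_{ij}(t).
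\end{align*}

\paragraph{Backend terms} We bound $B_j$ from below for every value of the workload. Dropping the index $j$, we have
\[
B\ge n(N^*-y/\mu+\alpha N^*-\beta y)+y\psi^j_j(0)+nZ,
\]
where
\[
Z=\Phi(N)+\alpha\xi-\beta(\ell(N)-y)-|\psi_j^j(0)|\,|\ell(N)-y|/n .
\]
Let $\vartheta=|\alpha|+|\beta|+1/n$. The function $\ell$ is Lipschitz. The function $\Phi$ is convex, with $\Phi(N^*)=\Phi'(N^*)=0$ and $\Phi''(N^*)>0$. Hence there are constants $C_0,C_1>0$ with
\[
Z\ge C_0\min(\xi^2,|\xi|)-C_1\vartheta|\xi| .
\]
Outside a negligible event we have $C_1\vartheta<C_0$, and then $Z\ge0$ unless $|\xi|\le C_1\vartheta/C_0$. In the remaining case, Taylor expansion gives
\[
Z\ge\frac{\sigma\mu}2\xi^2+(\alpha-\mu\beta)\xi-O(\vartheta^3+\vartheta/n)\ge-\frac{(\alpha-\mu\beta)^2}{2\sigma\mu}-O(\vartheta^3+\vartheta/n).
\]
The last bound thus holds in both cases. Taking expectations and using \eqref{eq:var},
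\begin{equation}\label{eq:B}
\E B_j(t)\ge n\Big(N_j^*-\frac{y_j}{\mu_j}\Big)+y_j\psi_j^j(0)-\sum_v\frac{\rho_v}{2\sigma_j\mu_j}\int_0^\infty(\mu_j\psi_j^v-\dot\psi_j^v)^2\,ds-o(1).
\end{equation}

\paragraph{Frontend terms} By the Mecke formula \citep[Theorem 4.1]{lp}, $F_i$ equals $n\lambda_i$ times the integral over $t\in[0,T]$ of the expected charge $\tau_{ij}+q_j(t+\tau_{ij})$ of an arrival added to $A_i$ at time $t$. Here $j$ is the backend that the policy picks for this arrival. By \eqref{eq:foc}, the charge for picking $j$ is
\[
c_i+r_{ij}+\frac{\psi_j^i(\tau_{ij})}n+\beta_j^{\rm old}+\beta_j^{\rm new},\qquad
\beta_j^{\rm old}=\sum_v\int_{[0,\,t-d(v,i)]}\psi_j^v(t-s+\tau_{ij})\,d\tilde M_v(s).
\]
The martingales here exclude the added point, and $\beta_j^{\rm new}$ integrates over the remaining times.

By admissibility and the independence of Poisson increments, $\beta_j^{\rm new}$ is independent of the decision. It is centered, so it contributes nothing. By \eqref{eq:indiff}, both $\psi_j^i(\tau_{ij})$ and $\beta_j^{\rm old}$ are the same for all $j\in\BS_i^*$. Each $\beta_j^{\rm old}$ is centered and obeys the moment bounds above. Since $r_{ij}>0$ on inactive arcs, the remaining charge is larger on those arcs outside a negligible event. Hence, whatever the policy does,
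\begin{equation}\label{eq:F}
F_i\ge T\Big(n\lambda_ic_i+\lambda_i\sum_{j\in\BS_i^*}x_{ij}^*\psi_j^i(\tau_{ij})-o(1)\Big).
\end{equation}

Insert \eqref{eq:B} and \eqref{eq:F} into \eqref{eq:lagr}. By \eqref{eq:optdual}, the terms of order $n$ sum to $n\OPT$. The constant terms sum to $\sum_v\rho_v\mathcal D_v(\psi^v)\ge\kappa^*-\epsilon\sum_v\rho_v$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the lower bound.

\subsection{Proof of Theorem~\ref{thm:opt}: A Matching Policy}

Fix $\epsilon>0$. For each $v$, choose a correction $f^v$ whose response satisfies $J(h^v)\le V_v+\epsilon$. Each pair $(h^v,f^v)$ is a kernel. Let $M_i=\tilde M_i$, and let $M_j$ be as in \eqref{eq:noises}. These noises have rates $\rho_v$ and no common jumps. Each node observes its own noise and broadcasts it along shortest paths.

Frontend $i$ computes, for $j\in\BS_i^*$,
\[
\tilde x_{ij}(t)=x_{ij}^*+\frac1{\lambda_i}\sum_v\int_0^tf_{ij}^v(t-s)\,dM_v(s),
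\]
and lets $x_i(t)$ be the Euclidean projection of $\tilde x_i(t)$ onto the simplex on $\BS_i^*$. This uses $M_v$ only up to time $t-d(v,i)$, so the policy is admissible. The path $x$ is continuous. For large $n$, it lies in the relative interior of the simplices up to time $\zeta$. As the entries of $\tilde x_i$ sum to one, $x=\tilde x$ up to time $\zeta$.

Requests are dispatched deterministically, using credits that start at zero. An arrival adds $x_{ij}(t)$ to the credit of each $j\in\BS_i^*$. It is sent to a backend with the largest credit, which then loses one unit. That credit was positive before the subtraction, so all credits stay above $-1$. They sum to zero after each dispatch, so they stay below $|\BS|$. Thus $A_{ij}(t)=\int_0^tx_{ij}\,dA_i+O(1)$, that is,
\[
\frac{A_{ij}(t)}n=\int_0^t(\lambda_ix_{ij}^*+f_{ij})\,ds+x_{ij}^*M_i(t)+\int_0^t(x_{ij}-x_{ij}^*)\,dM_i+O(1/n).
\]
Stopped at $\zeta$, the last integral has jumps $O(\delta/n)$ and predictable variation $O(\delta^2/n)$ per unit time. By \eqref{eq:bern} and a union bound, outside a negligible event it oscillates by $O(n^{-0.9})$ on every unit interval in $[0,T]$.

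Also, $\ell_j(N_j)=y_j+\mu_j\xi_j+O(\delta^2)$ before $\zeta$. Solving the flow balance of backend $j$ and using \eqref{eq:filter}, we get for $t\le\min(\zeta,T)$
\[
\xi_j(t)=\int_0^te^{-\mu_j(t-s)}\Big(dM_j(s)+\sum_{i\in\FS_j^*}\big[x_{ij}^*\,dM_i(s-\tau_{ij})+f_{ij}(s-\tau_{ij})\,ds\big]\Big)+O(n^{-0.9}).
\]
By Fubini's theorem and \eqref{eq:response}, this is \eqref{eq:rep} with kernels $(h^v,f^v)$. By Lemma~\ref{lem:noise}, the excess converges to $\sum_v\rho_vJ(h^v)\le\kappa^*+\epsilon\sum_v\rho_v$. Letting $\epsilon$ decrease slowly enough with $n$ completes the proof. \qed

\section{Conclusions}

Finding the optimal routing and absorbing fluctuations around it are different tasks. In our scaling regime, stable DGD-LB gains nothing on the second task when latencies are equal, and little when its loop gain is at most one. The gain available to a general policy can be much larger, and it equals $\kappa_0-\kappa^*$.

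Our optimal policy knows the arrival rates and relays messages, whereas DGD-LB needs neither. It would be useful to know how close to $\kappa^*$ one can get under the information constraints of DGD-LB. We have also left open general service times and the infinite-horizon average, for which one must control rare excursions far from the optimum.

\appendix

\section{Proofs of Results}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
Flow balance gives $\E Q_j(T)=\sum_i\E A_{ij}(T)-n\E\int_0^T\ell_j(N_j)\,dt+O(n)$. We also have $\E\int_0^TQ_{ij}\,dt=\tau_{ij}\E A_{ij}(T)+O(n)$. Divide the first identity by $\mu_j$, add it to the cost, and use \eqref{eq:foc} and \eqref{eq:optdual}. This yields
\begin{equation}\label{eq:account}
\begin{split}
T(\ALG_n-n\OPT)={}&n\sum_j\E\int_0^T\Phi_j(N_j)\,dt+\sum_{(i,j)\in\AS}r_{ij}\E A_{ij}(T)\\
&-\sum_j\E Q_j(T)/\mu_j+O(n).
\end{split}
\end{equation}

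Stop the noises at $\zeta$. They then have jumps of size $1/n$ and predictable variation $O(1/n)$ per unit time. By \eqref{eq:bern} and a union bound, outside a negligible event they oscillate by $O(n^{-0.48})$ on every unit interval in $[0,T]$. By \eqref{eq:rep} and \eqref{eq:filter}, $\|(\xi,f)(t)\|_\infty=O(n^{-0.48})<\delta$ for all $t\le\min(\zeta,T)$. Paths are right-continuous, so $\zeta>T$ outside a negligible event. Consequently, all terms on the right of \eqref{eq:account} except the first are $O(n)$.

Let $Y_j(t)=\sum_a\int_0^th_j^a(t-s)\,dM_a(s)$, with the stopped noises. Outside a negligible event, $Y_j=O(n^{-0.48})$ and $\xi_j=Y_j+O(n^{-0.9})$ on $[0,T]$. Hence
\[
n\Phi_j(N_j)=\tfrac12\sigma_j\mu_j\,nY_j^2+O(n^{-0.38}).
\]
The noises have no common jumps, so they are orthogonal martingales. The It\^o isometry gives
\[
n\,\E Y_j(t)^2=\sum_a\rho_a\int_0^th_j^a(s)^2\,ds+o(1)
\]
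uniformly in $t\le T$. The moments of $Y_j$ are polynomial in $n$, so the negligible event can be ignored here as well. Averaging over $[0,T]$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sine}}

\begin{proof}
The matrix is real, symmetric and even in $\omega$. Take $\omega>0$ and a real unit vector $u$ indexed by $\BS_i^*$. Put $\phi_j=\omega\tau_{ij}$ and $\bar\phi=\omega\bar\tau_i$, and define vectors $a$ and $b$ by $a_j=u_j\cos\phi_j$ and $b_j=u_j\sin\phi_j$. The addition formula for the sine gives
\[
\omega\,u^\top G_iu=-2a^\top E_ib .
\]
This is at least $-2\|a\|\|b\|\ge-2\bar\phi$, which is the lower bound.

For the upper bound, write $\sum_ju_j^2e^{2\im\phi_j}=X+\im Y$. Then $\|a\|^2=(1+X)/2$, $\|b\|^2=(1-X)/2$ and $a^\top b=Y/2$. The matrix $I-2E_i$ is orthogonal, so
\[
-2a^\top E_ib=a^\top(I-2E_i)b-a^\top b\le\|a\|\|b\|-a^\top b=\tfrac12\big(\sqrt{1-X^2}-Y\big).
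\]
It remains to show that $\sqrt{1-X^2}-Y\le\bar\phi$. This is clear if $\bar\phi\ge2$. If $\bar\phi<2$, then
\[
X\cos\bar\phi+Y\sin\bar\phi=\sum_ju_j^2\cos(2\phi_j-\bar\phi)\ge\cos\bar\phi,\qquad X\cos\bar\phi+\sqrt{1-X^2}\sin\bar\phi\le1 .
\]
Subtracting gives $\sqrt{1-X^2}-Y\le(1-\cos\bar\phi)/\sin\bar\phi=\tan(\bar\phi/2)$. This is at most $\bar\phi$ because $\tan x\le2x$ on $[0,1]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scalar}}

\begin{proof}
Consider $s^2+\mu s+\nu e^{-\theta s}$ for $\theta\in[0,2\tau]$. We first apply the crossing argument of \citet{cg}. The roots with $\Re s\ge0$ are uniformly bounded, and $0$ is never a root. A root $s=\im\omega$ is simple, and implicit differentiation gives
\[
\Re\Big(\frac{ds}{d\theta}\Big)^{-1}=\Re\Big(-\frac{2s+\mu}{s^2(s+\mu)}-\frac\theta s\Big)=\frac{\mu^2+2\omega^2}{\omega^2(\mu^2+\omega^2)}>0 .
\]
So roots cross the imaginary axis only from left to right as $\theta$ grows. Stability at $\theta=2\tau$ therefore implies stability for all $\theta\in[0,2\tau]$.

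For such $\theta$, let $g$ solve $\ddot g(t)+\mu\dot g(t)+\nu g(t-\theta)=0$ for $t>0$, with $g=0$ on $(-\infty,0]$ and $\dot g(0+)=1$. Let $R(t)=\int g(s)g(s+t)\,ds$. This function is even and twice continuously differentiable, with $R'(0)=0$ and $R''(0)=-\int\dot g^2$. By Plancherel's theorem, it is jointly continuous in $(t,\theta)$. Multiplying the equation at time $s+t$ by $g(s)$ and integrating gives
\begin{equation}\label{eq:auto}
R''(t)+\mu R'(t)=-\nu R(\theta-t),\qquad 0\le t\le\theta .
\end{equation}
Setting $t=0$ shows that $\nu R(\theta)=\int\dot g^2>0$.

Let $\Theta$ be the set of $\theta\in[0,2\tau]$ for which $R>0$ on $[0,\theta]$. It contains $0$ and is relatively open. At a limit point of $\Theta$ we have $R\ge0$ on $[0,\theta]$. Then $(e^{\mu t}R')'\le0$ by \eqref{eq:auto}, so $R$ is nonincreasing there and $R\ge R(\theta)>0$. Thus $\Theta$ is closed, and $2\tau\in\Theta$.

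Take $\theta=2\tau$. Now $(e^{\mu t}R')'<0$ on $[0,\theta]$, so $R'(\theta)<0$. Multiplying the equation for $g$ by $\dot g$ and integrating gives $-\frac12+\mu\int\dot g^2+\nu R'(\theta)=0$. By Plancherel's theorem,
\[
\mathcal I(\nu)=2\mu\int_0^\infty\dot g^2=1-2\nu R'(\theta)>1 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}

\begin{proof}
Give $L^2(\R_+)^{\BS}$ the inner product $\langle h,u\rangle=\sum_j\sigma_j\mu_j\int h_ju_j$. The responses form an affine set $h^0+\mathcal L$, where $h^0$ is the response to the zero correction. Hence
\[
V_v=\tfrac12\operatorname{dist}(h^0,\mathcal L)^2=\max_{u\perp\mathcal L}\big\{\langle h^0,u\rangle-\tfrac12\|u\|^2\big\}.
\]
The formula $\psi_j(t)=\sigma_j\mu_j\int_t^\infty e^{-\mu_j(s-t)}u_j(s)\,ds$ is a bijection from $L^2$ onto $H^1$. Its inverse is given by $\sigma_j\mu_ju_j=\mu_j\psi_j-\dot\psi_j$. For the response $h$ to a correction $f$, Fubini's theorem gives
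\[
\langle h,u\rangle=\sum_jb_j^v\psi_j(t_j^v)+\sum_i\sum_{j\in\BS_i^*}\int_0^\infty f_{ij}(t)\psi_j(t+\tau_{ij})\,dt .
\]
Since $\psi$ is continuous, $u\perp\mathcal L$ is equivalent to \eqref{eq:indiff}. The maximand is $\mathcal D_v(\psi)$, which proves the first claim.

For the second claim, replace $\psi(t)$ by $a^{-1}\int_t^{t+a}\psi$. This preserves \eqref{eq:indiff} and makes the derivatives bounded. As $a\downarrow0$ the averages converge to $\psi$ in $H^1$, where $\mathcal D_v$ is continuous.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree}}

\begin{proof}
By \eqref{eq:foc}, the alternating sum of latencies around a cycle of active arcs is zero. Pushing a little flow around such a cycle would give a second optimum. So $\mathcal G$ is a tree.

Put $\pi_i=c_i$ and $\pi_j=1/\mu_j$. For every node $w$, let $\theta_w=d(v,w)+\pi_w-\pi_v$. Along a path leaving $v$, this quantity is unchanged by a step from a frontend to a backend. It grows by $2\tau_{ij}$ on a step from a backend to a frontend. So it agrees with the definition in the statement. For $\theta\ge0$, the nodes with $\theta_w\le\theta$ form a subtree that contains all neighbors of its frontends.

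In Lemma~\ref{lem:dual}, substitute $\varphi_j(\theta)=\psi_j(\theta-\pi_j+\pi_v)$. Then $\psi_j(t+\tau_{ij})=\varphi_j(t+\pi_i-\pi_v)$. Condition \eqref{eq:indiff} says that the $\varphi_j(\theta)$ with $j\in\BS_i^*$ agree for $\theta\ge\theta_i$. Equivalently, all $\varphi_j(\theta)$ with $\theta_j\le\theta$ have a common value $\varphi(\theta)$. Some backend has $\theta_j=0$, so $\varphi\in H^1$.

The linear term of $\mathcal D_v$ equals $\varphi(0)$. On $[0,d(v,j))$, which corresponds to $\theta<\theta_j$, the function $\psi_j$ is unconstrained. It can be continued there at no cost by solving $\dot\psi_j=\mu_j\psi_j$. Therefore
\[
V_v=\max_{\varphi\in H^1}\Big\{\varphi(0)-\frac12\int_0^\infty\big(W_2\varphi^2-2W_1\varphi\varphi'+W_0\varphi'^2\big)\,d\theta\Big\}.
\]

Since $W_1^2\le W_0W_2$, the Riccati equation gives $-P^2/W_0\le-P'\le W_2$ while $P>0$. So its backward solution exists and stays positive. The equation also gives
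\[
W_2\varphi^2-2W_1\varphi\varphi'+W_0\varphi'^2+(P\varphi^2)'=W_0\Big(\varphi'+\frac{P-W_1}{W_0}\varphi\Big)^2 .
\]
The integral is thus at least $P(0)\varphi(0)^2$. Equality holds when $\varphi'=-(P-W_1)\varphi/W_0$, and this solution eventually decays at rate $\sqrt{W_2/W_0}$. Maximizing over $\varphi(0)$ gives $V_v=1/(2P(0))$.

With equal latencies, \eqref{eq:foc} gives $\mu_j=\mu$ for all $j$. Then $(1/P)'=2\mu/P-\mu/W_1$, and the bounded solution of this equation gives the last formula.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:window}}

\begin{proof}
Let $\lambda=2$, $\tau_1=\epsilon^2$, $\tau_2=\epsilon/2$ and $\mu_j=1/(1-\tau_j)$. Take
\[
\ell_j(N)=\sqrt{a_j^2+2\mu_jN/\sigma_j}-a_j,\qquad a_j=1/\sigma_j-1>0 .
\]
At throughput $1$, this function has slope $\mu_j$ and curvature $\sigma_j$. So the even split satisfies \eqref{eq:foc} with $c=1$, and it is the unique optimum by strict convexity. Hence $y_1=y_2=1$ and $\kappa_0=(\sigma_1+\sigma_2)/2$.

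Write $\tilde\sigma=\sigma_1\sigma_2/(\sigma_1+\sigma_2)$. As $\epsilon\to0$, all $\theta_j$ in Proposition~\ref{prop:tree} tend to zero and $\mu_j\to1$. Thus $P(0)\to2/\tilde\sigma$ for every node. Since $\sum_v\rho_v=4$, we get $\kappa^*\to\tilde\sigma$.

Because $\sigma_2<\frac35\sigma_1$, there is $\eta_0$ with $\eta_0(\sigma_1-\sigma_2)>\pi^2$ and $\eta_0(\sigma_1+\sigma_2)<4\pi^2$. We claim that $\chi(z)=z^2/\eta_0+\sigma_1+\sigma_2e^{-z}$ has no root with $\Re z\ge0$. This is part of the chart of \citet{hsu}, and we verify it directly.

Consider $z^2+A+Be^{-z}$ on the triangle $B>0$, $A-B>\pi^2$, $A+B<4\pi^2$. An imaginary root would have the form $\im l\pi$, with $l$ an integer and $l^2\pi^2=A\pm B$. This is impossible. Roots in the right half-plane are bounded, so their number is constant on the triangle. For $A=(3\pi/2)^2$ and $B\downarrow0$, the only candidates are the roots near $\pm3\pi\im/2$. Their real part is $-B/(3\pi)+O(B^2)<0$, which proves the claim.

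Set $\eta=\eta_0/\epsilon^2$. Let $u(s)=(s+\mu_1)/(s+\mu_2)$, which tends to $1$ uniformly on $\Re s\ge0$. Consider \eqref{eq:lin} with an initial jump $b\in\{e_1,e_2\}$, and write $f=f_{11}=-f_{12}$. Then
\[
\hat h_1=\frac{b_1+e^{-s\tau_1}\hat f}{s+\mu_1},\qquad \hat h_2=\frac{b_2-e^{-s\tau_2}\hat f}{s+\mu_2},\qquad
\chi_\epsilon\hat f=\sigma_2b_2ue^{-s\tau_2}-\sigma_1b_1e^{-s\tau_1},
\]
where, with $z=\epsilon s$,
\[
\chi_\epsilon=z(z+\epsilon\mu_1)/\eta_0+\sigma_1e^{-2\epsilon z}+\sigma_2ue^{-z}.
\]
On the closed right half-plane, $\chi_\epsilon\to\chi$ uniformly for bounded $z$, and $|\chi_\epsilon|\ge1$ for large $|z|$. So $|\chi_\epsilon|$ is bounded away from zero there, uniformly for small $\epsilon$. A solution of \eqref{eq:lin} proportional to $e^{st}$ with $\Re s\ge0$ satisfies $\chi_\epsilon f=0$, so it vanishes. Thus $\eta$ is stable, and $\hat f$ is uniformly bounded on the imaginary axis.

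For fixed $s$, we have $\hat f\to(\sigma_2b_2-\sigma_1b_1)/(\sigma_1+\sigma_2)$, and so $\hat h_j\to\tilde\sigma/(\sigma_j(s+1))$. Plancherel's theorem and dominated convergence give $J(h^k)\to\tilde\sigma/4$ for $k=1,2$. By \eqref{eq:kappa}, $\kappa(\eta)\to\tilde\sigma$.
\end{proof}

\section{Comparison with the Known Stability Condition}\label{app:compare}

Suppose the active graph is connected and has at least two backends. Put $a_j=\sigma_j/\mu_j$ and $\Lambda=\sum_i\lambda_i\eta_i$. Let $\operatorname{gap}$ be the least positive eigenvalue of $\sum_i\lambda_i\eta_iE_i$. The condition of \citet[Theorem 1]{bmw} asks for some $\hat c\ge\max_j1/\mu_j$ such that, with $\hat\tau_j=\hat c-1/\mu_j$,
\[
2\Lambda\max_j\hat\tau_ja_j+\frac{2\Lambda}{\operatorname{gap}}\;\hat c\,\max_j\sigma_j\sum_i\lambda_i\eta_i|\hat c-c_i|<1 .
\]
We have $\operatorname{gap}\le\Lambda$ and $\hat c\max_j\sigma_j\ge\max_ja_j$. By \eqref{eq:foc}, we also have $\bar\tau_i\le\max_j\hat\tau_j+|\hat c-c_i|$. The left-hand side is therefore at least
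\[
\min_ja_j\sum_i2\bar\tau_i\lambda_i\eta_i\ \ge\ \gamma\,\frac{\min_ja_j}{\max_ja_j}.
\]
So the condition implies $\gamma<\max_ja_j/\min_ja_j$.

\end{document}
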